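# A sharp $(\pi/2)^d$ threshold for gradient enhanced $\ell_1$ recovery of sparse high-degree Legendre expansions from Chebyshev samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Narayan and Zhou proposed a preconditioned, gradient enhanced $\ell_1$-minimization for sparse polynomial chaos expansions in $d$ variables. Their coherence bound grows like $(4e)^d$ in the Legendre case, and the best known sample bounds for arbitrary supports grow like $2^d$. We determine the true exponential rate for exact data, when the total degree $n$ and the sparsity $s$ satisfy $n/d\to\infty$ and $\log(sn)=o(d)$. For Legendre and Chebyshev expansions with Chebyshev sampling, $(\pi/2+\varepsilon)^d$ points recover all $s$-sparse expansions with high probability, and $(\pi/2-\varepsilon)^d$ points do not.

The lower bound holds for all Jacobi, Laguerre and Hermite expansions whenever the coordinates of the points are drawn independently from a fixed density. Below the threshold, every preconditioner and every diagonal normalization misses some two-term expansion, even if both matrices are chosen after the points are drawn. Derivatives of any fixed order do not lower the rate.

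## 1. Introduction

A basic task in uncertainty quantification is to build a surrogate for a model output that depends on $d$ independent random inputs. A polynomial chaos expansion (PCE) represents this output in a basis of orthogonal polynomials [19]. When the expansion is sparse, its coefficients can be computed from few model runs by $\ell_1$-minimization [5, 17, 20]. Adjoint solvers often supply the gradient at little extra cost, and these data can be added as further constraints [2, 8, 16].

Guo, Narayan and Zhou [8] developed such a method for Jacobi expansions. They draw the points from the Chebyshev density and rescale the measurement matrix by a preconditioner $\mathbf W$ and a diagonal normalization $\mathbf P$. Their main theorem bounds the coherence parameter independently of the degree. For Legendre expansions the bound is a constant times $(4e)^d$. In their Section 4 they express the belief that these matrices are not optimal, and they also raise the use of directional and higher derivatives.

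To our knowledge, the best degree-independent guarantees for arbitrary $s$-term Legendre or Chebyshev expansions require $2^ds$ Chebyshev samples, up to logarithmic factors. See [1, 3, 20] for function values and [2] for gradients. The factor $(\pi/2)^d$ does occur in [1] and [2, Corollary 4.5], but there it is the squared supremum of the preconditioned constant function. Those results concern lower sets, whose multi-indices have at most $\log_2 s$ nonzero entries. All of these bounds are sufficient conditions.

This paper determines how far the exponential factor can be reduced when the data are exact and the degree is at least a large multiple of $d$. There are three results.

- For Legendre and Chebyshev expansions of subexponential degree and sparsity, the method of [8] recovers all sparse expansions from $(\pi/2+o(1))^d$ points (Theorem 3.2).
- For any classical family and any fixed sampling density used independently in each coordinate, no choice of $\mathbf W$ and diagonal $\mathbf P$ gives a base below $\pi/2$. This remains true with derivatives of any fixed order (Theorem 3.3).
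- For every base below $2$, the mutual incoherence constant of the matrix in [8] tends to one (Proposition 3.5). The first result therefore cannot be obtained from the incoherence criterion used there.

Thus, for these Legendre and Chebyshev expansions, the choices made in [8] already have the best exponential rate among such schemes. Function values alone have the same rate.

The proofs use several known ideas. The upper bound constructs an entrywise approximate left inverse, as in Juditsky and Nemirovski [11]. Its truncated inclusion–exclusion step is similar in spirit to the local inversion of noise in population recovery [14]. Lecué and Mendelson [12] showed, for matrices with independent entries, that a few very large entries can defeat $\ell_1$-minimization. Gaps between recovery and restricted isometry are studied in [4].

Section 2 fixes notation and Section 3 states the results. Section 4 discusses their scope, and Section 5 concludes. The main proofs are in Appendix A.

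## 2. Preliminaries

### 2.1. Polynomial chaos expansions

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, of a probability density $\rho$ on an open interval $\mathcal I$. We call the family *classical* if it is of Jacobi, Laguerre or Hermite type. In the Jacobi case $\rho\propto(1-x)^\alpha(1+x)^\beta$. The Legendre family has $\alpha=\beta=0$, and the four *Chebyshev families* have $\alpha,\beta\in\{-\frac12,\frac12\}$.

For $k\in\mathbb N_0^d$ put $\psi_k(x)=\prod_{l=1}^d\varphi_{k_l}(x_l)$. The space $T_n^d$ of polynomials of total degree at most $n$ is spanned by the $\psi_k$ with $|k|\le n$. Its dimension is $M\le(n+1)^d$. An expansion $f=\sum c_k\psi_k$ is *$s$-sparse* if at most $s$ coefficients are nonzero. For weights $w_k>0$ we write
$$
\|f\|_w=\sum_k w_k|c_k|,\qquad \sigma_s(f)_w=\min\{\|f-g\|_w:\ g\text{ is }s\text{-sparse}\}.
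$$

The points $z^{(1)},\dots,z^{(N)}\in\mathcal I^d$ are *sampled from $\nu$* if their $Nd$ coordinates are independent with density $\nu$. *Chebyshev sampling* is the case $\nu=\rho_c$, where $\rho_c(x)=1/(\pi\sqrt{1-x^2})$.

### 2.2. The gradient enhanced approach

For an integer $r\ge0$, let $\mathcal D_rf$ be the vector of all $\partial^pf(z^{(i)})$ with $|p|\le r$ and $i\le N$. We study the problem
$$
\min_{g\in T_n^d}\|g\|_w\quad\text{subject to}\quad \mathbf W\mathcal D_rg=\mathbf W\mathcal D_rf. \tag{2.1}
$$
We say that $f$ is *recovered* if it is the unique minimizer. The standard approach has $r=0$, $w_k=1$ and $\mathbf W=\mathbf I$.

The method of [8] for Jacobi parameters $\alpha,\beta\ge-\frac12$ is (2.1) with $r=1$, Chebyshev sampling and
$$
w_k^2=\mathbf P_{kk}^{-2}=1+\frac{(\alpha+\beta+2)(\alpha+\beta+3)}{4(\alpha+1)(\beta+1)}\sum_{l=1}^dk_l(k_l+\alpha+\beta+1). \tag{2.2}
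$$
Its preconditioner $\mathbf W$ is positive and diagonal. It multiplies the value at $z$ by $\prod_l(\rho(z_l)/\rho_c(z_l))^{1/2}$. For the $l$th derivative, the Jacobi parameters in the $l$th factor are raised by one. If $\tilde{\mathbf\Phi}$ is the matrix of $\mathcal D_1$, then $\widehat{\mathbf\Phi}=\mathbf W\tilde{\mathbf\Phi}\mathbf P$ satisfies [8, Section 3.2]
$$
\mathbb E\big[N^{-1}\widehat{\mathbf\Phi}^T\widehat{\mathbf\Phi}\big]=\mathbf I. \tag{2.3}
$$
The *mutual incoherence constant* $\mu(\widehat{\mathbf\Phi})$ is the largest absolute cosine of the angle between two different columns.

We use the following form of the null space property [7, Chapter 4].

**Lemma 2.1.** *Suppose that every $h=\sum c_k\psi_k\in T_n^d$ with $\mathbf W\mathcal D_rh=0$ satisfies $\max_kw_k|c_k|\le\|h\|_w/(4s)$. Then for every $f\in T_n^d$, every minimizer $\hat f$ of (2.1) satisfies $\|f-\hat f\|_w\le4\sigma_s(f)_w$.*

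*Proof.* Let $h=\hat f-f$, and let $S$ index the $s$ largest weighted coefficients of $f$. From $\|\hat f\|_w\le\|f\|_w$ we get $\|h_{S^c}\|_w\le\|h_S\|_w+2\sigma_s(f)_w$. Hence $\|h\|_w\le2\|h_S\|_w+2\sigma_s(f)_w\le\frac12\|h\|_w+2\sigma_s(f)_w$. ∎

## 3. The sample complexity of the gradient enhanced approach

### 3.1. Legendre and Chebyshev expansions with Chebyshev sampling

For a Jacobi family define
$$
u_a=\Big(\frac{\rho}{2\rho_c}\Big)^{1/2}\varphi_a,\qquad U_k(x)=\prod_{l=1}^du_{k_l}(x_l).
$$
Under the Chebyshev density, $\mathbb E[u_au_b]=\frac12\delta_{ab}$. For large $a$ the function $u_a$ behaves like a cosine, with maximum $1$, mean square $1/2$ and mean absolute value $2/\pi$.

These three numbers suggest the threshold. For each sample point there are indices $k$ for which $|U_k|$ is nearly maximal at that point. The other entries of such a column have squared Euclidean norm about $N2^{-d}$, so the single large entry dominates in $\ell_2$ until $N\approx2^d$. Their absolute values sum to about $N(2/\pi)^d$, so it dominates in $\ell_1$ only until $N\approx(\pi/2)^d$.

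Recovery of all sparse expansions requires these estimates at every degree.

**Lemma 3.1.** *For the Legendre family and the four Chebyshev families, $|u_a|\le1$ and $\mathbb E|u_a|\ge2/\pi$ for all $a\ge0$.*

*Proof.* See Appendix A.1. ∎

In the Legendre case the first inequality is the known sharp form of Bernstein's inequality [13]. The second takes most of the work.

**Theorem 3.2.** *Consider the Legendre family or a Chebyshev family, with Chebyshev sampling. Let $r\ge0$, let $\mathbf W$ be invertible, and suppose $\max_kw_k\le\kappa\min_kw_k$. Given $s\ge1$ and $0<\delta<1$, put*
$$
R=\lceil16\log(8s\kappa)\rceil,\qquad L=\sum_{0\le q<R}\binom dq .
$$
*If*
$$
N\ge256\,(s\kappa L)^2\,(\pi/2)^d\,\log(2M^2/\delta), \tag{3.1}
$$
*then with probability at least $1-\delta$, for all $f\in T_n^d$, every minimizer of (2.1) satisfies $\|f-\hat f\|_w\le4\sigma_s(f)_w$. In particular, all $s$-sparse expansions are recovered.*

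*Proof.* See Appendix A.2. ∎

For these five families the weights (2.2) satisfy $1\le w_k^2\le1+4n^2$, so we may take $\kappa=2n+1$. If $\log(sn)=o(d)$, then $R=o(d)$ and $L\le(ed/R)^R=e^{o(d)}$. With $\delta=e^{-d}$, the right side of (3.1) is then $(\pi/2+o(1))^d$.

### 3.2. General classical expansions with product sampling

We now allow any classical family, any fixed sampling density and any pair of matrices.

**Theorem 3.3.** *Fix a classical family, a probability density $\nu$ on $\mathcal I$, an integer $r\ge0$ and a number $1<\tau<\pi/2$. There are constants $m,d_0,c>0$, depending only on these, with the following property. Let $d\ge d_0$ and $n\ge md$, and let $N\le\tau^d$ points be sampled from $\nu$. With probability at least $1-e^{-cd}$, the following hold simultaneously for all matrices $\mathbf W$ and all positive weights $w$.*

*(a) Some $(\lfloor r/2\rfloor+2)$-sparse expansion $f$ is not a minimizer of (2.1).*

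*(b) Some nonzero $h\in T_n^d$ satisfies $\mathcal D_rh=0$ and $\sigma_{r+2}(h)_w\le e^{-cd}\|h\|_w$.*

*In addition:*

*(c) If $w$ is fixed before the points are drawn, there is a nonrandom index $k$ such that, with probability at least $1-e^{-cd}$, the function $f=\psi_k$ is not a minimizer for any $\mathbf W$.*

*Proof.* See Appendix A.3. ∎

For gradient data, part (a) concerns two-term expansions. One term would not do, since normalizing the columns in $\ell_2$ recovers every one-term expansion whenever no two columns are parallel.

Part (b) applies to every reconstruction method. If a map from $\mathcal D_rf$ to $\hat f$ satisfies $\|f-\hat f\|_w\le C\sigma_{r+2}(f)_w$ on $T_n^d$, then it sends zero data to zero. Taking $f=h$ gives $C\ge e^{cd}$.

Theorems 3.2 and 3.3(c) together give the threshold.

**Corollary 3.4.** *Apply the method of [8] to the Legendre family or a Chebyshev family. Let $d\to\infty$ with $n/d\to\infty$, $s\ge1$ and $\log(sn)=o(d)$, and fix $0<\varepsilon<\frac12$. The probability that all $s$-sparse expansions are recovered tends to one if $N\ge(\pi/2+\varepsilon)^d$, and to zero if $N\le(\pi/2-\varepsilon)^d$. The same holds for the standard approach with Chebyshev sampling.*

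### 3.3. The mutual incoherence constant

The recovery criterion considered in [8] is $\mu<1/(2s-1)$. For $s\ge2$ it cannot yield a base below $2$.

**Proposition 3.5.** *Fix $\alpha,\beta\ge-\frac12$ and $1<\tau<2$. If $d\to\infty$, $n/d\to\infty$ and $1\le N\le\tau^d$, then $\mu(\widehat{\mathbf\Phi})\to1$ in probability.*

*Proof.* See Appendix A.4. ∎

In the setting of Corollary 3.4, with a base strictly between $\pi/2$ and $2$, all sparse expansions are therefore recovered although the matrix has nearly parallel columns.

## 4. Further discussions

The matrix $\mathbf W$ in Theorem 3.3 may be rectangular. The theorem therefore covers partial gradients and the directional derivatives of bounded order proposed in [8, Section 4], however the directions are chosen. It also covers Christoffel weighting on the cube [10]. It does not cover sampling laws that depend on $n$ or couple the coordinates, such as coherence-optimal sampling [9].

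Some restriction on the points is necessary if all weights are allowed. To see this, use Hoeffding's inequality to choose $K=O(s^2\log M)$ vectors $\zeta_i\in\mathbb C^d$ with unimodular entries such that
$$
\Big|\frac1K\sum_{i=1}^K\zeta_i^{\,j-k}\Big|\le\frac1{8s}\qquad(j\ne k,\ |j|,|k|\le n).
$$
Fix $x^0\in\mathcal I^d$. Sample at the points $x^0+a\operatorname{Re}\zeta_i+b\operatorname{Im}\zeta_i$, where $(a,b)$ runs over a small $(n+1)\times(n+1)$ grid. A polynomial $h=\sum c_k\psi_k\in T_n^d$ that vanishes at these points also vanishes at $x^0+t\zeta_i$ for all $t$.

As $t\to\infty$, we have $\psi_k(x^0+t\zeta_i)=\ell_kt^{|k|}(\zeta_i^k+o(1))$, where $\ell_k$ is the leading coefficient. Take $w_k=\ell_kt^{|k|}$ with $t$ large. Averaging the equations $h(x^0+t\zeta_i)=0$ against $\zeta_i^{-k}$ gives $w_k|c_k|\le\|h\|_w/(4s)$. By Lemma 2.1, $O(n^2s^2\log M)$ points then suffice. This construction extrapolates far outside the sampled region, so we do not propose it as a numerical method.

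If $n<md$, Theorem 3.3 can be applied to polynomials in the first $\lfloor n/m\rfloor$ variables, provided this number is at least $d_0$. It gives failure for $N\le\tau^{\lfloor n/m\rfloor}$. We do not claim that this is sharp. We also make no claim about noisy data. Finally, the factor $L$ in (3.1) is large in moderate dimensions, so the improvement over $2^d$ is asymptotic.

## 5. Conclusion

For sparse Legendre and Chebyshev expansions of high degree, with subexponential degree and sparsity, gradient enhanced $\ell_1$-minimization with Chebyshev sampling has sample complexity $(\pi/2+o(1))^d$. This is exponentially smaller than the mutual incoherence criterion can certify. The base cannot be reduced by changing the preconditioner, the diagonal normalization or the fixed univariate sampling density, or by adding derivatives of fixed order.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

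Put $x=\cos\theta$, so that $\theta$ is uniform on $(0,\pi)$. For the Chebyshev families, $u_a$ is one of
$$
2^{-1/2},\qquad\cos a\theta\ \ (a\ge1),\qquad\sin(a+1)\theta,\qquad\cos(a+\tfrac12)\theta,\qquad\sin(a+\tfrac12)\theta ,
$$
and the claims are immediate.

Now let $P_a$ and $Q_a$ be the Legendre functions of the first and second kind on $(-1,1)$. We use the standard identities [15, Chapter 14]
$$
Q_a=\tfrac12P_a\log\frac{1+x}{1-x}-\sum_{i=1}^a\frac{P_{i-1}P_{a-i}}i,\qquad P_aQ_a'-P_a'Q_a=\frac1{1-x^2}, \tag{A.1}
$$
$$
P_a(0)^2+\frac4{\pi^2}Q_a(0)^2=\frac1\pi\,\frac{\Gamma((a+1)/2)^2}{\Gamma(a/2+1)^2}. \tag{A.2}
$$
Set $\omega=a+\frac12$ and
$$
u(\theta)=\sqrt{\tfrac\pi2\omega\sin\theta}\;P_a(\cos\theta),\qquad v(\theta)=\sqrt{\tfrac\pi2\omega\sin\theta}\;\tfrac2\pi Q_a(\cos\theta).
$$
Then $u(\theta)=u_a(\cos\theta)$. Both functions solve $y''+Fy=0$ with $F=\omega^2+1/(4\sin^2\theta)$, and $u'v-uv'=\omega$.

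Write $u=A\sin\phi$ and $v=A\cos\phi$ with $A>0$. Then $A^2\phi'=\omega$, and $A$ is symmetric about $\pi/2$. By (A.1), $v/u$ tends to $+\infty$ at $0$ and to $-\infty$ at $\pi$. Since $u$ has $a$ interior zeros, we can choose $\phi$ to increase from $0$ to $(a+1)\pi$. By symmetry, $\phi(\pi/2)=\phi_*:=(a+1)\pi/2$.

**Step 1: $A\le1$.** This is known [6], and we include a short proof. Let $b_a=A(\pi/2)^2$. By (A.2) and Stirling's formula,
$$
b_ab_{a+1}=1-\frac1{4(a+1)^2},\qquad b_a\to1 .
$$
The product increases with $a$, so $b_a<b_{a+2}$, and hence $b_a<1$ for all $a$. It follows that
$$
b_a>1-\frac1{4(a+1)^2}\ge\frac{\omega^2}{\omega^2+1/4}.
$$
For a constant $\gamma$, let $y=A\sin(\phi+\gamma)$. The function $y^2+y'^2/F$ has derivative $-F'y'^2/F^2\ge0$ on $(0,\pi/2]$. Since $A'(\pi/2)=0$, its value at $\pi/2$ is at most
$$
\max\Big\{b_a,\ \frac{\omega^2}{b_a(\omega^2+1/4)}\Big\}\le1 .
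$$
Thus $|y|\le1$ on $(0,\pi/2]$ for every $\gamma$. This gives $A\le1$ and $|u|\le1$.

**Step 2: reduction to a neighborhood of the endpoint.** We must show that $J:=\omega\int_0^{\pi/2}|u|\,d\theta\ge\omega$. Define $\theta_0$ by $\phi(\theta_0)=\pi/4$, and put
$$
x_0=\omega\theta_0,\qquad J_1=\omega\int_0^{\theta_0}u\,d\theta,\qquad J_2=\omega\int_0^{\theta_0}u^2\,d\theta .
$$
Using $\omega\,d\theta=A^2d\phi$ and $\int_0^{\pi/2}u^2d\theta=\pi/4$, we find
$$
\int_{\pi/4}^{\phi_*}(1-A^2)\,d\phi=x_0,\qquad\int_{\pi/4}^{\phi_*}(1-A^4)\sin^2\phi\,d\phi=\tfrac14+J_2,
$$
$$
\int_{\pi/4}^{\phi_*}(1-A^3)|\sin\phi|\,d\phi=a+\tfrac1{\sqrt2}-J+J_1 .
$$
Moreover,
$$
9(1-A^2)(1-A^4)-8(1-A^3)^2=(1-A)^4(1+4A+A^2)\ge0 .
$$
By Step 1 and the Cauchy–Schwarz inequality,
$$
J\ge a+\tfrac1{\sqrt2}+J_1-\sqrt{\tfrac98\,x_0\big(\tfrac14+J_2\big)}. \tag{A.3}
$$

**Step 3: the endpoint.** On $(0,\theta_0]$ we have $0<P_a(\cos\theta)\le1$. By (A.1), the function $Q_a/P_a-\log\cot(\theta/2)$ has $\theta$-derivative $(1-P_a^{-2})/\sin\theta\le0$ there. Its limit at $0$ is $-H_a$, where $H_a=\sum_{i=1}^a1/i$. Since $Q_a/P_a=\pi/2$ at $\theta_0$, we get
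$$
\theta_0\le2\tan(\theta_0/2)\le2e^{-\pi/2-H_a}.
$$
The sequence $H_a-\log(a+\frac12)$ decreases to Euler's constant $\gamma_E=0.577\ldots$. Therefore $x_0\le2e^{-\pi/2-\gamma_E}<\frac14$, and $\theta_0<\frac12$.

For $\theta\le\theta_0$ it follows that $\sin\theta\ge\frac{23}{24}\theta$. The bound $|P_a'|\le a(a+1)/2$ gives $P_a(\cos\theta)\ge1-(\omega\theta)^2/4\ge\frac{63}{64}$. Hence
$$
1.2\sqrt{\omega\theta}\le u(\theta)\le\sqrt{\tfrac\pi2\omega\theta}.
$$
Thus $J_1\ge0.8\,x_0^{3/2}$ and $J_2\le\frac\pi4x_0^2<0.05$. The square root in (A.3) is at most $0.6\sqrt{x_0}$. The maximum of $0.6\sqrt x-0.8x^{3/2}$ over $x\ge0$ is $0.2$. We conclude that
$$
J\ge a+\tfrac1{\sqrt2}-0.2>a+\tfrac12 .\qquad∎
$$

### A.2. Proof of Theorem 3.2

**Step 1: univariate test functions.** Put
$$
y_a=\frac{\operatorname{sign}u_a}{\mathbb E|u_a|},\qquad v_a=y_a-2u_a .
$$
By Lemma 3.1 and Cauchy–Schwarz, $2/\pi\le\mathbb E|u_a|\le2^{-1/2}$. So $\sqrt2\le|y_a|\le\pi/2$ almost everywhere. Since $2u_a$ has the sign of $y_a$ and $|2u_a|\le2$, we also have $|v_a|\le\pi/2$. Furthermore,
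$$
\mathbb E[y_au_a]=1,\qquad\mathbb E[v_au_a]=0,\qquad\mathbb Ev_a^2=\mathbb Ey_a^2-2\le\pi^2/4-2 .
$$
For $b\ne a$, orthogonality gives $\mathbb E[y_au_b]=\mathbb E[v_au_b]=:\chi_{ab}$. By Cauchy–Schwarz,
$$
|\chi_{ab}|\le\chi:=\sqrt{\pi^2/8-1}<\tfrac{15}{31}.
$$

**Step 2: multivariate test functions.** For $|k|\le n$ define
$$
Y_k(x)=\sum_{S\subset\{1,\dots,d\},\ |S|<R}(-1)^{|S|}\prod_{l\in S}v_{k_l}(x_l)\prod_{l\notin S}y_{k_l}(x_l).
$$
Then $|Y_k|\le L(\pi/2)^d$ and $\mathbb E[Y_kU_k]=1$.

Suppose that $j$ differs from $k$ on a set $\Delta$ of $t\ge1$ coordinates. Only subsets $S\subset\Delta$ contribute to $\mathbb E[Y_kU_j]$, so
$$
\mathbb E[Y_kU_j]=\prod_{l\in\Delta}\chi_{k_lj_l}\sum_{q<R}(-1)^q\binom tq=(-1)^{R-1}\binom{t-1}{R-1}\prod_{l\in\Delta}\chi_{k_lj_l}.
$$
With $\epsilon=1/(8s\kappa)$, this yields
$$
|\mathbb E[Y_kU_j]|\le\sum_{t\ge R}\binom{t-1}{R-1}\chi^t=\Big(\frac\chi{1-\chi}\Big)^R\le\Big(\frac{15}{16}\Big)^R\le\epsilon .
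$$

**Step 3: sampling.** Let $G_{kj}=N^{-1}\sum_iY_k(z^{(i)})U_j(z^{(i)})$. Since $|U_j|\le1$ and $\mathbb EU_j^2=2^{-d}$,
$$
|Y_kU_j|\le L(\pi/2)^d,\qquad\mathbb E(Y_kU_j)^2\le L^2(\pi^2/8)^d\le L^2(\pi/2)^d .
$$
Bernstein's inequality for sums of independent variables gives
$$
\mathbb P\big(|G_{kj}-\mathbb EG_{kj}|>\epsilon\big)\le2\exp\Big(-\frac{N\epsilon^2}{4L^2(\pi/2)^d}\Big)\le\frac\delta{M^2},
$$
where the last step is (3.1). So with probability at least $1-\delta$, all entries of $G-\mathbf I$ are at most $2\epsilon$ in absolute value.

Let $h=\sum c_j\psi_j$ satisfy $\mathbf W\mathcal D_rh=0$. Then $h$ vanishes at the sample points, and so does $\sum c_jU_j$. Hence $Gc=0$, and $|c_k|\le2\epsilon\sum_j|c_j|$ for every $k$. Thus $w_k|c_k|\le2\epsilon\kappa\|h\|_w=\|h\|_w/(4s)$, and Lemma 2.1 applies. ∎

### A.3. Proof of Theorem 3.3

We need one property of the classical families [18, Sections 8.21 and 8.22]. There are nonzero multiples $q_a$ of $\varphi_a$, a positive function $E_0$, a diffeomorphism $\vartheta$ of $\mathcal I$ onto an interval, and real numbers $\gamma_a$ and $\xi_a\to\infty$, such that
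$$
\frac{q_a(x)}{E_0(x)}-\cos\big(\xi_a\vartheta(x)+\gamma_a\big)\to0\qquad(x\in\mathcal I). \tag{A.4}
$$
Here $\vartheta(x)$ is $\arccos x$, $\sqrt x$ or $x$ for the Jacobi, Laguerre or Hermite family. In the Jacobi case one may take $q_a/E_0=u_a$. We write $u_a=q_a/E_0$ in all three cases.

**Lemma A.1.** *We have $\limsup_a|u_a|\ge1$ almost everywhere with respect to $\nu$. For each $\delta>0$ there is a set $B=\{m_0,\dots,m\}$ with at least $r+2$ elements such that $E=\max_{a\in B}|q_a|$ satisfies*
$$
\int\frac{|q_a|}E\,d\nu\le\frac2\pi+\delta,\qquad\int\frac{q_a^4}{E^4}\,d\nu\le\frac38+\delta\qquad(a\in B).
$$

*Proof.* For every bounded, uniformly continuous $F$ and every Borel set $\Omega$,
$$
\int_\Omega F(u_a)\,d\nu\to\frac{\nu(\Omega)}\pi\int_0^\pi F(\cos\theta)\,d\theta. \tag{A.5}
$$
Indeed, (A.4) and dominated convergence let us replace $u_a$ by the cosine. We then approximate $F\circ\cos$ uniformly by trigonometric polynomials and apply the Riemann–Lebesgue lemma.

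If the first claim failed, there would be $\eta>0$ and a set $\Omega$ of positive measure on which $|u_a|\le1-\eta$ for all $a$ beyond a fixed index. This contradicts (A.5) for $F(y)=\min\{1,(|y|-1+\eta)_+\}$.

The means of $|\cos|$ and $\cos^4$ are $2/\pi$ and $3/8$. By (A.5), we can choose $\eta$ small and then $m_0$ large so that, for all $a\ge m_0$, the first and fourth moments of $\min\{1,|u_a|/(1-\eta)\}$ exceed these values by at most $\delta/2$. Next choose $m\ge m_0+r+1$ so that $\max_{a\in B}|u_a|\ge1-\eta$ outside a set of measure at most $\delta/2$. Outside that set, $|q_a|/E\le\min\{1,|u_a|/(1-\eta)\}$. On it, $|q_a|/E\le1$. ∎

Since $\tau<\pi/2$ and $3\pi^2/32<1$, we can fix $\delta,c_1>0$ so that $\mu_1=2/\pi+\delta$ and $\mu_4=3/8+\delta$ satisfy
$$
\tau\mu_1e^{2c_1}<1,\qquad\tau^2\mu_4e^{9c_1}<1. \tag{A.6}
$$
Take $B$ and $m$ from Lemma A.1. Let $V=\operatorname{span}\{q_a:a\in B\}$, and put $\Psi_k(x)=\prod_lq_{k_l}(x_l)$ for $k\in B^d$. These functions span $V^{\otimes d}\subset T_n^d$. We write $\|\cdot\|_1$ for the $\ell_1$ norm of the coefficients in the bases $q_a$ and $\Psi_k$. Throughout, $d$ is sufficiently large.

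**Step 1: elimination at one point.** The Wronskian of any $r+1$ of the $q_a$, $a\in B$, is a nonzero polynomial. Discard the finitely many zeros of these Wronskians, which are almost surely not sampled. At any other $x$, no nonzero combination of $r+1$ of these polynomials has all derivatives of order at most $r$ equal to zero.

For $t=0,\dots,r$ we define an index $a_t=a_t(x)\in B$, a functional $\lambda_x^t$ on $V$ and a polynomial $h_x^t\in V$, by Gaussian elimination with pivoting. Given these for all orders below $t$, let
$$
\tilde\lambda(f)=\Big(f-\sum_{j<t}\lambda_x^j(f)h_x^j\Big)^{(t)}(x).
$$
This functional is nonzero, because the derivatives of order at most $r$ at $x$ are linearly independent on $V$. Let $a_t$ be the smallest maximizer of $|\tilde\lambda(q_a)|$ over $B$, and put
$$
\lambda_x^t=\frac{\tilde\lambda}{\tilde\lambda(q_{a_t})},\qquad h_x^t=q_{a_t}-\sum_{j<t}\lambda_x^j(q_{a_t})h_x^j .
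$$
By induction, the $a_t$ are distinct, $h_x^t$ is a combination of $q_{a_0},\dots,q_{a_t}$, and
$$
\lambda_x^j(h_x^t)=\delta_{jt},\qquad|\lambda_x^t(q_a)|\le1,\qquad\|h_x^t\|_1\le2^t,\qquad|\lambda_x^0(q_a)|=\frac{|q_a(x)|}{E(x)}. \tag{A.7}
$$

Let $a_{r+1}$ be the smallest unused element of $B$, and put
$$
g_x=q_{a_{r+1}}-\sum_{t\le r}\lambda_x^t(q_{a_{r+1}})h_x^t .
$$
This nonzero polynomial has at most $r+2$ terms and satisfies $\|g_x\|_1\le2^{r+1}$. Its derivatives of order at most $r$ vanish at $x$. By the Wronskian condition, its coefficient of $q_{a_0}$ is nonzero. Call $x$ *good* if that coefficient is at least $\eta$ in absolute value. Fix $\eta>0$ so small that $x$ is good with probability at least $3/4$.

For a point $z$ and a multi-index $|p|\le r$, define
$$
\Lambda_z^p=\bigotimes_l\lambda_{z_l}^{p_l},\qquad H_z^p=\bigotimes_lh_{z_l}^{p_l},\qquad k(z,p)=\big(a_{p_l}(z_l)\big)_{l=1}^d .
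$$
There are $D=\binom{d+r}r$ such $p$. Since the elimination is triangular, the $\Lambda_z^p$ span the same functionals on $V^{\otimes d}$ as the derivatives of order at most $r$ at $z$. Also $\Lambda_z^p(H_z^{p'})=\delta_{pp'}$ and $\|H_z^p\|_1\le2^r$. The polynomial $H_z^p$ involves only the indices $k(z,p')$ with $p'\le p$.

**Step 2: a fixed column is small.** We claim that for fixed $k\in B^d$ and $|p|\le r$,
$$
\mathbb P\Big(\sum_{i\le N}|\Lambda_{z^{(i)}}^p(\Psi_k)|>e^{-c_1d}\Big)\le\tau^{-d}e^{-c_1d}. \tag{A.8}
$$
Let $X_i$ denote the summands. Each is a product of $d$ independent factors in $[0,1]$, and at least $d-r$ of them have $p_l=0$. By (A.7) and Lemma A.1, $\mathbb EX_i\le\mu_1^{d-r}$ and $\mathbb EX_i^4\le\mu_4^{d-r}$. Markov's inequality and (A.6) give
$$
\mathbb P\big(\max_iX_i>e^{-2c_1d}\big)\le\tau^de^{8c_1d}\mu_4^{d-r}\le\tfrac12\tau^{-d}e^{-c_1d}.
$$
Let $X_i'=\min\{X_i,e^{-2c_1d}\}$. Since $e^y\le1+2y$ on $[0,1]$, (A.6) also gives
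$$
\mathbb E\exp\Big(e^{2c_1d}\sum_iX_i'\Big)\le\exp\big(2e^{2c_1d}\tau^d\mu_1^{d-r}\big)\le e .
$$
Hence $\mathbb P(\sum_iX_i'>e^{-c_1d})\le\exp(1-e^{c_1d})$. This proves (A.8).

Let $K_i$ be the set of $k\in B^d$ that differ from $k(z^{(i)},0)$ in at most $r+1$ coordinates. It depends only on $z^{(i)}$ and has at most $(d|B|)^{r+1}$ elements. Condition on $z^{(i)}$ and apply (A.8) to the other points. A union bound shows that
$$
\sum_{i'\ne i}\ \sum_{|p|\le r}|\Lambda_{z^{(i')}}^p(\Psi_k)|\le\epsilon_d:=De^{-c_1d}\qquad(i\le N,\ k\in K_i), \tag{A.9}
$$
except with probability at most $(d|B|)^{r+1}\epsilon_d$.

Moreover, every sample point has at least $r+1$ good coordinates, except with probability at most $\tau^d\binom dr4^{-(d-r)}$. Both failure probabilities are exponentially small, and neither event involves $w$ or $\mathbf W$. From now on we assume that both events occur.

**Step 3: interpolation.** Define
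$$
\mathcal Tf=\big(\Lambda_{z^{(i)}}^pf\big)_{i,p},\qquad\mathcal Sy=\sum_{i,p}y_{i,p}H_{z^{(i)}}^p .
$$
In the $\ell_1$ operator norms, $\|\mathcal S\|\le2^r$. By (A.9), $\|\mathcal T\mathcal S-\mathbf I\|\le2^r\epsilon_d\le\frac12$. For $f\in V^{\otimes d}$, the polynomial $\Pi f=\mathcal S(\mathcal T\mathcal S)^{-1}\mathcal Tf$ therefore satisfies
$$
\mathcal D_r\Pi f=\mathcal D_rf,\qquad\|\Pi f\|_1\le2^{r+1}\|\mathcal Tf\|_1. \tag{A.10}
$$
It involves only indices from the set $\mathcal J=\{k(z^{(i)},p):i\le N,\ |p|\le r\}$.

**Step 4: arbitrary weights.** Given $w$, choose $k^*=k(z^{(i)},p)\in\mathcal J$ to maximize $\|\Psi_k\|_w$ over $\mathcal J$. Call the maximum $w^*$. Since $|p|\le r$, there is a coordinate $l$ such that $p_l=0$ and $z_l^{(i)}$ is good. Put
$$
f_0(x)=g_{z_l^{(i)}}(x_l)\prod_{l'\ne l}q_{k^*_{l'}}(x_{l'}).
$$
This polynomial has at most $r+2$ terms, all indexed in $K_i$, and $\|f_0\|_1\le2^{r+1}$. Its coefficient of $\Psi_{k^*}$ is at least $\eta$ in absolute value. All its derivatives of order at most $r$ vanish at $z^{(i)}$. By (A.9) and (A.10),
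$$
\|\Pi f_0\|_w\le w^*\|\Pi f_0\|_1\le4^{r+1}\epsilon_dw^*. \tag{A.11}
$$

The polynomial $h=f_0-\Pi f_0$ has zero data. It satisfies $\sigma_{r+2}(h)_w\le4^{r+1}\epsilon_dw^*$ and $\|h\|_w\ge(\eta-4^{r+1}\epsilon_d)w^*$. This proves (b) for a sufficiently small $c>0$.

For (a), write $f_0=f_1+f_2$, where $f_1$ consists of the $\lfloor r/2\rfloor+2$ terms of largest weighted size. Then $f_2$ has at most $\lfloor r/2\rfloor+1$ terms. Pairing them with terms of $f_1$ other than the largest gives $\|f_1\|_w-\|f_2\|_w\ge\eta w^*$. The polynomial $\Pi f_0-f_2$ has the same data as $f_1$, and by (A.11) its weighted norm is strictly smaller. So $f_1$ is not a minimizer for any $\mathbf W$.

For (c), let $k$ maximize $\|\Psi_k\|_w$ over all of $B^d$. This index is nonrandom. By (A.8), $\|\mathcal T\Psi_k\|_1\le\epsilon_d$ except with exponentially small probability. Then (A.10) gives $\|\Pi\Psi_k\|_w\le2^{r+1}\epsilon_d\|\Psi_k\|_w<\|\Psi_k\|_w$. Since $\psi_k$ is a multiple of $\Psi_k$, the proof is complete. ∎

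### A.4. Proof of Proposition 3.5

Let $e_m=\max_{a\le m}|u_a|$. The function $\log e_0$ is integrable for the Chebyshev density. By the first claim of Lemma A.1 and monotone convergence, $\lim_m\mathbb E\log(2e_m^2)\ge\log2$. Fix $\tau'\in(\tau,2)$ and any $m$ with $\mathbb E\log(2e_m^2)>\log\tau'$.

For $l\ge2$, let $k_l\le m$ maximize $|u_a(z_l^{(1)})|$ over $a\le m$. Consider the $m+1$ columns of $\mathbf W\tilde{\mathbf\Phi}$ with indices $k=(a,k_2,\dots,k_d)$, $0\le a\le m$. These indices depend only on $z^{(1)}$.

The block of such a column belonging to $z^{(1)}$ contains the entry $2^{d/2}U_k(z^{(1)})$. Almost surely $u_a(z_1^{(1)})\ne0$ for all $a\le m$. By the law of large numbers, all $m+1$ blocks have squared norm at least $(\tau')^d$ with probability tending to one.

By (2.2), (2.3) and independence, the rest of each column has expected squared norm $O(d\tau^d)$. Hence the angle between each column and its first block, extended by zeros, tends to zero in probability.

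The first blocks depend linearly on the pair $(\varphi_a(z_1^{(1)}),\varphi_a'(z_1^{(1)}))$, so they lie in a common plane. Two of the $m+1$ lines they span make an angle of at most $\pi/(m+1)$. Column scaling does not change $\mu$. Therefore $\mu(\widehat{\mathbf\Phi})\ge\cos(\pi/(m+1))-o(1)$ in probability, and $m$ may be taken arbitrarily large. ∎

## References

1. B. Adcock, Infinite-dimensional compressed sensing and function interpolation, *Found. Comput. Math.* 18 (2018).
2. B. Adcock and Y. Sui, Compressive Hermite interpolation: sparse, high-dimensional approximation from gradient-augmented measurements, *Constr. Approx.* 50 (2019); arXiv:1712.06645.
3. A. Chkifa, N. Dexter, H. Tran and C. G. Webster, Polynomial approximation via compressed sensing of high-dimensional functions on lower sets, *Math. Comp.* 87 (2018).
4. S. Dirksen, G. Lecué and H. Rauhut, On the gap between restricted isometry properties and sparse recovery conditions, *IEEE Trans. Inform. Theory* 64 (2018).
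5. A. Doostan and H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, *J. Comput. Phys.* 230 (2011).
6. L. Durand, Nicholson-type integrals for products of Gegenbauer functions and related topics, in *Theory and Application of Special Functions*, Academic Press, 1975.
7. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
8. L. Guo, A. Narayan and T. Zhou, A gradient enhanced $\ell_1$-minimization for sparse approximation of polynomial chaos expansions, arXiv:1802.08837 (2018).
9. J. Hampton and A. Doostan, Compressive sampling of polynomial chaos expansions: convergence analysis and sampling strategies, *J. Comput. Phys.* 280 (2015).
10. J. D. Jakeman, A. Narayan and T. Zhou, A generalized sampling and preconditioning scheme for sparse approximation of polynomial chaos expansions, *SIAM J. Sci. Comput.* 39 (2017).
11. A. Juditsky and A. Nemirovski, On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization, *Math. Program.* 127 (2011).
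12. G. Lecué and S. Mendelson, Sparse recovery under weak moment assumptions, *J. Eur. Math. Soc.* 19 (2017).
13. L. Lorch, Alternative proof of a sharpened form of Bernstein's inequality for Legendre polynomials, *Applicable Anal.* 14 (1983).
14. S. Lovett and J. Zhang, Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions, *Proc. STOC*, 2015.
15. F. W. J. Olver et al. (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
16. J. Peng, J. Hampton and A. Doostan, On polynomial chaos expansion via gradient-enhanced $\ell_1$-minimization, *J. Comput. Phys.* 310 (2016).
17. H. Rauhut and R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, *J. Approx. Theory* 164 (2012).
18. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
19. D. Xiu and G. E. Karniadakis, The Wiener–Askey polynomial chaos for stochastic differential equations, *SIAM J. Sci. Comput.* 24 (2002).
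20. L. Yan, L. Guo and D. Xiu, Stochastic collocation algorithms using $\ell_1$-minimization, *Int. J. Uncertain. Quantif.* 2 (2012).
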